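\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Two-User Random Access G-Network in Heavy Traffic:\\
Anomalous and Bounded Delay at a Non-Convex Corner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-user slotted ALOHA network with negative and triggering signals is studied at distance $\eps$ from the corner of its stability region, where both queues become critical. We assume that the region is non-convex, and that the arrivals are i.i.d.\ over time, have moments of all orders and vary regularly with $\eps$. We show that the familiar $1/\eps$ law for the delay can fail. An explicit index $\kappa>1$ selects one of five regimes: the mean delay is asymptotic to a positive constant times $1/\eps$ if $\kappa<2$, $1/(\eps\log(1/\eps))$ if $\kappa=2$, $\eps^{\kappa-3}$ if $2<\kappa<3$, and $\log(1/\eps)$ if $\kappa=3$, and it has a finite limit if $\kappa>3$. Without triggering signals only the first regime occurs, whereas an arbitrarily small triggering probability allows all five. For the symmetrical system with Bernoulli arrivals and no deletions, the finite limit is obtained in closed form. The formulas are evaluated on a numerical example.
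\end{abstract}

\section{Introduction}
The Random Access G-network of Dimitriou and Pappas \cite{DP} is a buffered two-user ALOHA system in which signals delete packets or move them from one buffer to the other. Its stability region is bounded by two line segments, which meet at a corner where both queues are critical. For a symmetrical system the corner is the capacity.

In a queueing network with light-tailed input and fixed service parameters, one expects a delay of order $1/\eps$ at distance $\eps$ from capacity, and the bounds in \cite{DP} have this form. Load balancing is then expected to affect the constant only. We ask whether triggering signals can change the \emph{order} of the delay.

They can. A triggered transfer changes the difference of the two backlogs and leaves their sum unchanged. Frequent transfers therefore empty one of the buffers quickly, and the other user then transmits without collisions. This acts as a restoring force that persists at capacity. Our goal is to determine its exact effect when the stability region is non-convex.

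\subsection{Related Work}
\paragraph{G-Networks and random access:}
Negative customers and triggered movement are due to Gelenbe \cite{G1,G2}. The stability region of two-user ALOHA was found in \cite{TM}; see also \cite{RE}. Sidi and Segall \cite{SS} computed the mean delay of the symmetrical system, which has a simple pole at capacity. Signals were brought into this model in \cite{DP}, where the stability region is derived and the symmetrical system is analysed by a boundary value problem and by mean values. Non-standard heavy-traffic scalings are known for protocols whose access rates depend on the queue lengths \cite{SBB,CBMSW}. The access probabilities considered here are constants.

\paragraph{Reflected random walks with zero drift:}
Our index $\kappa$, and the harmonic function attached to it, are those of Varadhan and Williams \cite{VW} for Brownian motion in a wedge; see also \cite{W}. Exactly at the corner, the queue lengths form a reflected walk with zero interior drift. Its ergodicity was classified by Fayolle, Malyshev and Menshikov \cite{FMM}. Passage times were studied in \cite{AIM} and more recently in \cite{CMW}, and we borrow from these works the use of perturbed powers of the harmonic function as Lyapunov functions. Aspandiiarov and Iasnogorodski \cite{AI} gave integrability criteria and bounds for the stationary measure. Thus the role of the values $\kappa=2,3$ \emph{at} $\eps=0$ is known. These papers do not treat the approach $\eps\downarrow0$.

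\paragraph{Heavy traffic:}
The standard steady-state theory, e.g.\ \cite{GZ}, rests on a semimartingale reflected Brownian motion, which in the plane requires $\kappa<1$. Closest to our setting, Atar and Budhiraja \cite{AB} proved a process-level diffusion limit for a class of quarter-plane walks with $1<\kappa<2$. Reflected Brownian motion with drift in a wedge is studied in \cite{LLR}. For $\kappa\geq2$ the reflected Brownian motion cannot leave the vertex \cite{VW}, so a diffusion limit does not determine the order of the delay. We use the idea, familiar from \cite{Gu,BD}, of inserting a solution of the Poisson equation of a diffusion into the balance equations of the chain. In our setting the resulting error is not negligible. It concentrates near the empty state and supplies the leading term.

\subsection{Contributions}
All results are proved under Assumptions (A1)--(A3) of Section \ref{sec:model}. These require a non-convex stability region, a straight approach to its corner from inside, and a regular family of arrival laws with moments of all orders. The users may be asymmetrical and their arrivals may be correlated.

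\subsubsection{Heavy-Traffic Analysis}
The main result, Theorem \ref{thm:main}, gives the exact order of the mean queue lengths and of the probability that the network is empty, with convergence of the prefactors, for every $\kappa>1$. In particular, for $2<\kappa<3$ the delay grows like $\eps^{\kappa-3}$, with an exponent that varies continuously with the signal and transmission probabilities. For $\kappa>3$ it stays bounded. We also prove that the stationary queue lengths converge in law, after multiplication by $\eps$ if $\kappa<2$ and without any scaling if $\kappa>2$. We are not aware of earlier steady-state heavy-traffic asymptotics for reflected walks with $\kappa\geq2$.

\subsubsection{The Role of Signals and Explicit Formulas}
We show that $\kappa<2$ whenever there are no triggering signals, whatever the arrival law. At the corner we obtain, for $\kappa>2$, an asymptotic equivalent for the power-law tail of the total backlog. For the symmetrical system with independent Bernoulli arrivals and no deletions, we give closed forms for $\kappa$, for the heavy-traffic constant when $\kappa<2$, for the empty probability at capacity when $\kappa>2$, and for the mean queue length at capacity when $\kappa>3$.

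\medskip
Section \ref{sec:model} describes the model. Section \ref{sec:stab} introduces $\kappa$ and proves stability together with bounds that are uniform in $\eps$. Section \ref{sec:flux} derives the basic limit identity, which is applied in Section \ref{sec:ht}. Section \ref{sec:sym} treats the symmetrical system, Section \ref{sec:num} gives an example, and Section \ref{sec:con} concludes.

\section{The Mathematical Model}\label{sec:model}
We use the model of \cite{DP} and write $\bar z=1-z$. Users $U_1,U_2$ have infinite buffers, with contents $\mathbf Q_n=(Q_{1,n},Q_{2,n})$ at the start of slot $n$. Each non-empty user $U_k$ independently receives a signal with probability $s_k\in[0,1)$. The signal deletes one of its packets with probability $l_k^-$, and moves one to the other buffer with probability $l_k^+=1-l_k^-$. If there is a signal, nobody transmits in that slot. Otherwise each non-empty $U_k$ independently transmits with probability $\alpha_k\in(0,1)$, and a packet leaves if exactly one user transmits. Arrival vectors are i.i.d.\ in $\mathbb Z_+^2$, are independent of everything else, and are added at the end of the slot.

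Let $W=[0,\infty)^2\setminus\{0\}$, with faces $F_k=\{x\in W:x_k=0\}$. When both buffers are non-empty, the success probabilities are $\mu_1=\bar s_1\bar s_2\alpha_1\bar\alpha_2$ and $\mu_2=\bar s_1\bar s_2\alpha_2\bar\alpha_1$. The interior drift therefore vanishes at the arrival rates
\[
\lambda^*=(\mu_1+s_1-s_2l_2^+,\ \mu_2+s_2-s_1l_1^+).
\]
At these rates the drifts on $F_1$ and $F_2$ are $R_1=(\mu_1+s_1)(1,-q_1)$ and $R_2=(\mu_2+s_2)(-q_2,1)$, where
\[
q_1=\frac{s_1l_1^++\bar s_2\alpha_2-\mu_2}{\mu_1+s_1}>0,\qquad
q_2=\frac{s_2l_2^++\bar s_1\alpha_1-\mu_1}{\mu_2+s_2}>0.
\]
In this notation, the region of \cite[Theorem 3.1]{DP} consists of the rates $\lambda^*-d$ such that either $d_1>0$ and $d_2+q_1d_1>0$, or $d_2>0$ and $d_1+q_2d_2>0$. Its corner is $\lambda^*$, and it is non-convex there exactly when $q_1q_2>1$.

We fix $\alpha_k,s_k,l_k^\pm$ and let the generic arrival vector $A^\eps$ depend on a small parameter $\eps\geq0$. The following is assumed throughout.
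\begin{enumerate}
\item[(A1)] $\lambda_1^*>0$, $\lambda_2^*>0$ and $q_1q_2>1$.
\item[(A2)] $\E A^\eps=\lambda^*-\eps d$ for a fixed $d\in\mathbb R^2$ with $d_2+q_1d_1>0$ or $d_1+q_2d_2>0$.
\item[(A3)] $A^\eps\to A^0$ in law, $\mathrm{Cov}(A^\eps)=\mathrm{Cov}(A^0)+O(\eps)$, every moment of $A^\eps$ is bounded in $\eps$, and $\Pr(A^0=0)>0$.
\end{enumerate}
Given (A1), condition (A2) allows every direction of approach from inside the region. Independent Bernoulli, Poisson or geometric arrivals satisfy (A3).

Let $P_\eps$ be the transition kernel. For small $\eps\geq0$ it is irreducible, since both queues can grow without bound and either one can decrease by one while the other is unchanged. We call the network \emph{stable} if the chain is positive recurrent. In that case $\pi_\eps$ is the stationary law, $\mathbf Q^\eps$ has law $\pi_\eps$, and $\mathbf L_k(\eps)=\E Q_k^\eps$. By Little's law, the mean delay of a packet until delivery or deletion is $\mathbf L_1+\mathbf L_2$ divided by the total arrival rate.

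\section{The Index and Stability Conditions}\label{sec:stab}
\subsection{On the index $\kappa$}
Let $\Sigma$ be the covariance matrix of an interior increment at $\eps=0$. It is positive definite, because the displacement before arrivals takes each of the values $(0,0)$, $(-1,0)$, $(0,-1)$ with positive probability. Put $\sigma_k=\Sigma_{kk}^{1/2}$, $\hat q_1=q_1\sigma_1/\sigma_2$, $\hat q_2=q_2\sigma_2/\sigma_1$, and
\begin{equation}\label{kappa}
r=-\frac{\Sigma_{12}}{\sigma_1\sigma_2},\qquad \xi=\arccos r,\qquad
\theta_k=\arctan\frac{\hat q_k-r}{\sqrt{1-r^2}},\qquad
\kappa=\frac{\theta_1+\theta_2}{\xi}.
\end{equation}

\begin{theorem}[Range of the Index]\label{thm:index}
We have $\kappa>1$. If there are no triggering signals, i.e.\ $s_1l_1^+=s_2l_2^+=0$, then $\kappa<2$.
\end{theorem}
\begin{proof}
By \eqref{kappa}, $\hat q_k=\cos(\xi-\theta_k)/\cos\theta_k$. This is positive, so $\xi-\pi/2<\theta_k<\pi/2$. The addition formulas give
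\[
q_1q_2-1=\frac{\sin\xi\,\sin(\theta_1+\theta_2-\xi)}{\cos\theta_1\cos\theta_2},\qquad
\frac1{\hat q_1}+\frac1{\hat q_2}-2r=\sin\xi\sum_{k=1}^2\tan(\xi-\theta_k).
\]
The first identity and (A1) give $\kappa>1$. The second shows that $\kappa<2$ if and only if
\begin{equation}\label{less2}
\Sigma_{11}/q_2+\Sigma_{22}/q_1+2\Sigma_{12}>0.
\end{equation}
Without triggering, an interior increment is the difference of two independent $\mathbb Z_+^2$-valued vectors, each with mean $\lambda^*$. Hence $\Sigma_{kk}\geq2\lambda_k^*(1-\lambda_k^*)$ and $\Sigma_{12}\geq-2\lambda_1^*\lambda_2^*$. Also $q_2<(1-\lambda_1^*)/\lambda_2^*$ and $q_1<(1-\lambda_2^*)/\lambda_1^*$, because $\alpha_k<1$. Each of the first two terms in \eqref{less2} therefore exceeds $2\lambda_1^*\lambda_2^*$, and \eqref{less2} holds.
\end{proof}

From now on the plane carries the Euclidean norm $|x|^2=x^{\top}\Sigma^{-1}x$, whose Laplacian is $\Delta=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. In this geometry $W$ is a wedge of angle $\xi$, and $R_k$ is tilted by $\theta_k$ from the inward normal towards the origin. Take polar coordinates $(\rho,\varphi)$ with $\varphi=0$ on $F_1$ and $\varphi=\xi$ on $F_2$. The directional derivatives $\partial_{R_1}$ on $F_1$ and $\partial_{R_2}$ on $F_2$ are positive multiples of
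\begin{equation}\label{polar}
\rho^{-1}\partial_\varphi-\tan\theta_1\,\partial_\rho
\quad\text{and}\quad
-\rho^{-1}\partial_\varphi-\tan\theta_2\,\partial_\rho .
\end{equation}
A condition on $\partial_{R_i}$ is always meant on $F_i$, for $i=1,2$. The function of \cite{VW},
\[
h=\rho^\kappa\cos(\kappa\varphi-\theta_1),
\]
is positive on $W$ and satisfies $\Delta h=0$ and $\partial_{R_i}h=0$.

\subsection{Lyapunov functions}
Functions on $W$ are given the value $0$ at the origin, and their smoothness is meant up to the faces. The letters $c,C$ denote positive constants that do not depend on $\eps$ or on the point. Put
\[
\cL=\tfrac12\Delta-\partial_d,\qquad
\omega(x)=\begin{cases}|x|,&x\in F_1\cup F_2,\\ 1,&\text{otherwise.}\end{cases}
\]
We use test functions $G\in C^3(W)$ which, for some $p>0$ and $k\geq0$, satisfy
\begin{equation}\label{growth}
|D^jG(x)|\leq C|x|^{-j}(1+|x|)^p(1+\eps|x|)^k,\qquad 0\leq j\leq3.
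\end{equation}

\begin{lemma}\label{lem:taylor}
Under \eqref{growth}, for lattice points $x\neq0$ and uniformly in small $\eps\geq0$,
\[
(P_\eps-I)G(x)=O\big(\omega(x)|x|^{p-3}(1+\eps|x|)^{k+1}\big)+
\begin{cases}(\frac12\Delta-\eps\partial_d)G(x),&x\notin F_1\cup F_2,\\ \partial_{R_i}G(x),&x\in F_i.\end{cases}
\]
The implied constant depends on $G$ only through $C,p,k$.
\end{lemma}
\begin{proof}
Let $Z$ be the increment from $x$. By (A3), the event $|Z|>|x|/2$ contributes less than any power of $1/|x|$, both to $\E G(x+Z)$ and to the expectations of the Taylor polynomials of $G$ at $x$. On its complement, the segment from $x$ to $x+Z$ lies in $W$ at distance comparable to $|x|$ from the origin. In the interior, expand to second order and use $\E Z=-\eps d$ and $\E ZZ^\top=\Sigma+O(\eps)$. On $F_i$, expand to first order and use $\E Z=R_i-\eps d$. Since $\eps\leq(1+\eps|x|)/|x|$, all remaining terms have the stated size.
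\end{proof}

By (A1) and (A2), we can choose $\beta\in(1/q_2,q_1)$, close to one of the endpoints, so that $\ell(x)=\beta x_1+x_2$ satisfies
\[
\ell(R_1)<0,\qquad \ell(R_2)<0,\qquad \ell(d)>0.
\]
For $p>0$, $p\neq\kappa$, put $V_p=h^{p/\kappa}+\eta(\kappa-p)\ell^p$. We have $\Delta h^{p/\kappa}=p(p-\kappa)h^{p/\kappa-2}\rho^{2\kappa-2}$. Hence, for small $\eta=\eta(p)>0$, the function $V_p$ is smooth, positive and homogeneous of degree $p$ on $W$, and
\begin{equation}\label{Vp}
(p-\kappa)\Delta V_p\geq c|x|^{p-2},\qquad (p-\kappa)\partial_{R_i}V_p\geq c|x|^{p-1}.
\end{equation}
Call $v$ a \emph{supersolution} if it is smooth and positive, $\cL v<0$ and $\partial_{R_i}v<0$.

\begin{lemma}\label{lem:glue}
Let $w$ be a supersolution on $\{y\in W:|y|\leq t\}$ that tends to $0$ at the origin, and let $K>0$. There is a supersolution $v$ on $W$ that equals $w$ near the origin and equals $\eta(\ell+B)^K$ for $|y|\geq t$, for some $\eta,B>0$.
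\end{lemma}
\begin{proof}
For large $B$, the function $\psi=\eta(\ell+B)^K$ is a supersolution on $W$. Choose $\eta$ so that $w\geq2\psi$ for $t/2\leq|y|\leq t$. Let $\Phi$ be smooth, concave and non-decreasing, with $\Phi(z)=z$ for $z\leq1/2$ and $\Phi(z)=1$ for $z\geq2$. Put $v=\psi\,\Phi(w/\psi)$ for $|y|\leq t$ and $v=\psi$ elsewhere. The map $(w,\psi)\mapsto\psi\,\Phi(w/\psi)$ is concave, and its two partial derivatives are non-negative and not both zero. The chain rule gives the claim.
\end{proof}

We use three standard facts on irreducible countable chains \cite[Chapters 8, 10, 11 and Theorem 14.3.7]{MT}. The first is Foster's criteria for recurrence and positive recurrence. The second is that a recurrent chain has, up to a factor, a single subinvariant measure. The third is that, for a stationary law $\pi$ and finite non-negative $G,f,g$, the inequality $(P-I)G\leq g-f$ implies $\pi(f)\leq\pi(g)$.

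\begin{theorem}[Stability and Uniform Bounds]\label{thm:bounds}
The network is stable for small $\eps>0$, and the chain is recurrent for $\eps=0$. Let $m_\eps$ be the invariant measure with $m_\eps(0)=1$. Then $m_\eps\to m_0$ pointwise. For $0<p<\kappa$ and $k\geq0$, and for all sufficiently small $\eps\geq0$,
\begin{equation}\label{apriori}
\sum_{x\neq0}m_\eps(x)\,\omega(x)\,|x|^{p-2}(1+\eps|x|)^k\leq C.
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:taylor} and \eqref{Vp} give
\begin{equation}\label{drift0}
(P_0-I)V_p(x)\leq-c\,\omega(x)|x|^{p-2}\quad\text{for large }|x|.
\end{equation}
Since $V_p\to\infty$, the chain is recurrent for $\eps=0$.

By \eqref{Vp}, $V_p$ is a supersolution near the origin. Lemma \ref{lem:glue} with $K=p+k$ yields $v$ such that $|D^jv|\leq C|y|^{p-j}(1+|y|)^k$ for $j\leq3$, and
\[
\cL v\leq-c|y|^{p-2}(1+|y|)^{k+1},\qquad \partial_{R_i}v\leq-c|y|^{p-1}(1+|y|)^k.
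\]
For $\eps>0$, apply Lemma \ref{lem:taylor} to $G(x)=\eps^{-p}v(\eps x)$. The ratio of the error to the main term is $O(1/|x|+\eps)$. So there is $N$, independent of $\eps$, such that for small $\eps$
\[
(P_\eps-I)G(x)\leq C\mathbf 1_{\{|x|\leq N\}}-c\,\omega(x)|x|^{p-2}(1+\eps|x|)^k\mathbf 1_{\{x\neq0\}}.
\]
The choice $p=k=1$ proves stability. For general $p,k$, the inequality bounds the sum in \eqref{apriori} by $C\,m_\eps\{|x|\leq N\}$.

Now $m_\eps(x)P_\eps^n(x,0)\leq1$, and $P_\eps^n(x,0)\to P_0^n(x,0)>0$ for a suitable $n=n(x)$. Thus each $m_\eps(x)$ stays bounded as $\eps\downarrow0$, which proves \eqref{apriori} for $\eps>0$. By Fatou's lemma, every pointwise limit point of $m_\eps$ is subinvariant for $P_0$, and so equals $m_0$. Fatou's lemma also gives \eqref{apriori} for $\eps=0$.
\end{proof}

Since $k$ is arbitrary, any given moment of $\pi_\eps$ is finite for small $\eps>0$.

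\section{The Flux Equation and Preliminary Analysis}\label{sec:flux}
The function $h$ is only approximately harmonic for the chain. Its total defect is
\[
J=\sum_x m_0(x)\,(P_0-I)h(x).
\]
This number carries all the information that we need on the behaviour near the empty state.

\begin{lemma}\label{lem:J}
The series converges absolutely, and $J>0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:taylor}, $|(P_0-I)h|\leq C\omega|x|^{\kappa-3}$ for $x\neq0$, which is $m_0$-summable by \eqref{apriori}. Let $\tau$ be the return time to $0$. Since $m_0$ is the mean occupation measure of an excursion, Dynkin's formula gives
\[
J=\lim_{n\to\infty}\E_0[h(\mathbf Q_n);\tau>n].
\]
By \eqref{drift0}, the function $g=h-V_{\kappa-1/2}$ satisfies $P_0g\geq g$ outside a finite set $S\ni0$. Let $b=\max_Sg\geq0$, and pick a state $x$ with $g(x)\geq b+1$. Let $\tau_S$ be the hitting time of $S$. The process $g(\mathbf Q_{n\wedge\tau_S})-b$ is a submartingale, while $g-b\leq0$ on $S$ and $g-b\leq h$ everywhere. Hence $\E_x[h(\mathbf Q_n);\tau_S>n]\geq1$ for all $n$. By irreducibility, there is $n_0$ with $\Pr_0(\mathbf Q_{n_0}=x,\tau>n_0)>0$. By the Markov property, $J$ is at least this probability.
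\end{proof}

\begin{theorem}[Flux Equation]\label{thm:flux}
Let $\eps_n\geq0$ tend to $0$. Let $G_n$ be $m_{\eps_n}$-integrable and satisfy \eqref{growth} with $\eps=\eps_n$ and with fixed $C$, $k$ and $p<\kappa+1$. Suppose that $\partial_{R_i}G_n=0$, and that $G_n\to\Lambda h$ pointwise on $W$ for some $\Lambda\in\mathbb R$. Then
\begin{equation}\label{flux}
\sum_{x\neq0}m_{\eps_n}(x)\,\big(\eps_n\partial_d-\tfrac12\Delta\big)G_n(x)\longrightarrow\Lambda J.
\end{equation}
\end{theorem}
\begin{proof}
Put $e_n=(P_{\eps_n}-I)G_n+\mathbf 1_W(\eps_n\partial_d-\frac12\Delta)G_n$. By invariance, the left side of \eqref{flux} equals $m_{\eps_n}(e_n)$. For $x\neq0$,
\[
|e_n(x)|\leq C\omega(x)|x|^{p-3}(1+\eps_n|x|)^{k+1}.
\]
In the interior this is Lemma \ref{lem:taylor}. On the faces it follows from that lemma, the boundary condition and \eqref{growth}. Choose $p'$ with $\max(p-1,0)<p'<\kappa$. By \eqref{apriori}, the states with $|x|>N$ contribute $O(N^{p-1-p'})$ to $m_{\eps_n}(e_n)$, uniformly in large $n$.

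It remains to pass to the limit at a fixed $x$. By \eqref{growth} and the Arzel\`a--Ascoli theorem, $G_n\to\Lambda h$ in $C^2$ on compact subsets of $W$, so the second term of $e_n(x)$ tends to $0$. By (A3) and the uniform polynomial bound on $G_n$, the first term tends to $\Lambda(P_0-I)h(x)$. Finally, $m_{\eps_n}(x)\to m_0(x)$.
\end{proof}

\subsection{On the Poisson equation}
To use \eqref{flux} we need test functions for which the summand is prescribed. For real $p$, let $\cC_p$ be the class of $f\in C^3(W)$ such that $|D^jf(y)|\leq C|y|^{p-j}(1+|y|)^k$ for $0\leq j\leq3$ and some $C,k$. The following result is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:poisson}
\begin{enumerate}
\item[(i)] If $f\in\cC_p$ with $p>\kappa-2$, there is $u\in\cC_\kappa$ with $\cL u=-f$ and $\partial_{R_i}u=0$.
\item[(ii)] If $f$ is smooth with compact support in $W$, there is a bounded $u\in C^3(W)$ with $\frac12\Delta u=-f$, $\partial_{R_i}u=0$ and $|D^ju|\leq C|y|^{\kappa-j}$ for $j\leq3$.
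\end{enumerate}
Moreover, $u$ can be chosen so that $u(y)/h(y)$ has a finite limit as $y\to0$, which is positive if $f\geq0$ and $f\not\equiv0$.
\end{theorem}

We denote this limit by $\Lambda(f)$ in case (i) and by $\Lambda_0(f)$ in case (ii). The construction involves only $f$, $\Sigma$, $q_1$, $q_2$ and $d$.

\section{The General System: Heavy-Traffic Analysis}\label{sec:ht}
Let $f\in\cC_p$ with $p>\kappa-2$, and take $u$ from Theorem \ref{thm:poisson}(i). The functions $G(x)=\eps^{-\kappa}u(\eps x)$ satisfy \eqref{growth} with exponent $\kappa$ and converge to $\Lambda(f)h$. Theorem \ref{thm:flux} therefore gives
\begin{equation}\label{basic}
\lim_{\eps\downarrow0}\ \eps^{2-\kappa}\sum_{x\neq0}m_\eps(x)f(\eps x)=J\Lambda(f).
\end{equation}

\begin{theorem}[Moments of the Invariant Measure]\label{thm:mom}
Let $f=\rho^p\hat f(\varphi)$, where $p\geq0$ and $\hat f$ is smooth, non-negative and not identically zero. As $\eps\downarrow0$,
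\[
m_\eps(f)\sim
\begin{cases}
J\Lambda(f)\,\eps^{\kappa-2-p},&p>\kappa-2,\\
Jc_f\log(1/\eps),&p=\kappa-2,\\
m_0(f),&p<\kappa-2,
\end{cases}
\qquad c_f=\frac{2}{\kappa\xi}\int_0^\xi\hat f(\varphi)\cos(\kappa\varphi-\theta_1)\,d\varphi.
\]
In each case the constant is positive and finite.
\end{theorem}
\begin{proof}
The first case is \eqref{basic}. The third follows from $m_\eps\to m_0$, since \eqref{apriori} with an exponent in $(p+2,\kappa)$ gives uniform integrability.

Let $p=\kappa-2$ and $\hat h(\varphi)=\cos(\kappa\varphi-\theta_1)$. Define $g$ by
\[
g''+\kappa^2g=2\kappa c_f\hat h-2\hat f,\qquad g(0)=0,\qquad g'(0)=-c_f\sin\theta_1,
\]
and put $u=\rho^\kappa g(\varphi)-c_fh\log\rho$. Then $\frac12\Delta u=-f$, and $\partial_{R_1}u=0$ by \eqref{polar}. Multiply the equation for $g$ by $\hat h$ and integrate by parts, using
\[
2\kappa\int_0^\xi\hat h^2\,d\varphi=\kappa\xi+\sin\theta_1\cos\theta_1+\sin\theta_2\cos\theta_2.
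\]
This gives $g'(\xi)\cos\theta_2+\kappa g(\xi)\sin\theta_2=c_f\sin\theta_2\cos\theta_2$, which is the condition $\partial_{R_2}u=0$. The functions
\[
G(x)=\frac{\eps^{-\kappa}u(\eps x)}{\log(1/\eps)}=c_fh(x)+\frac{u(x)}{\log(1/\eps)}
\]
satisfy \eqref{growth} with exponent $\kappa+\frac12$ and converge to $c_fh$. By Theorem \ref{thm:flux},
\[
\frac1{\log(1/\eps)}\Big(m_\eps(f)+\eps^{2-\kappa}\sum_{x\neq0}m_\eps(x)(\partial_du)(\eps x)\Big)\longrightarrow Jc_f.
\]
Since $\partial_du\in\cC_{\kappa-3/2}$, the second term in the brackets is bounded by \eqref{basic}.
\end{proof}

\begin{theorem}[Heavy-Traffic Regimes]\label{thm:main}
Assume (A1)--(A3). There are constants $c_0,c_1,c_2\in(0,\infty)$ such that, as $\eps\downarrow0$ and for $k=1,2$,
\[
\mathbf L_k(\eps)\sim c_k\times
\begin{cases}
\eps^{-1},&1<\kappa<2,\\
(\eps\log(1/\eps))^{-1},&\kappa=2,\\
\eps^{\kappa-3},&2<\kappa<3,\\
\log(1/\eps),&\kappa=3,\\
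1,&\kappa>3,
\end{cases}
\qquad
\pi_\eps(0)\sim c_0\times
\begin{cases}
\eps^{2-\kappa},&1<\kappa<2,\\
1/\log(1/\eps),&\kappa=2,\\
1,&\kappa>2.
\end{cases}
\]
If $\kappa<2$, then $\eps\mathbf Q^\eps$ converges in law, with all moments. The limit has no atom at the origin and depends only on $\Sigma,q_1,q_2,d$. If $\kappa>2$, then the network is stable at $\eps=0$ and $\pi_\eps\to\pi_0$ in total variation. If $\kappa>3$, then $c_k=\mathbf L_k(0)$.
\end{theorem}
\begin{proof}
We have $1/\pi_\eps(0)=1+m_\eps(\mathbf 1_W)$ and $\mathbf L_k(\eps)=\pi_\eps(0)\,m_\eps(x_k)$. Theorem \ref{thm:mom} with $p=0$ and $p=1$ gives the displayed asymptotics and the last assertion. For $\kappa>2$ it also shows that $m_0$ is finite and that $\pi_\eps\to\pi_0$ pointwise, hence in total variation.

For $\kappa<2$, divide \eqref{basic} by its special case $f=\mathbf 1_W$. This gives
\[
\E[f(\eps\mathbf Q^\eps);\mathbf Q^\eps\neq0]\longrightarrow\Lambda(f)/\Lambda(\mathbf 1_W),\qquad f\in\cC_p,\ p>\kappa-2.
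\]
The class $\cC_0$ contains the polynomials and the smooth functions with bounded support in $\mathbb R^2$. Since $\pi_\eps(0)\to0$, we obtain convergence of moments, tightness and convergence in law. The choice $f=\rho^p$ with $\kappa-2<p<0$ excludes an atom at the origin.
\end{proof}

\begin{remark}
The exponents have a simple heuristic reading. An excursion from the empty state reaches size $R\leq1/\eps$ with probability of order $R^{-\kappa}$, and it then lasts about $R^2$ slots. The largest excursions thus contribute $\eps^{\kappa-2}$ to the mean cycle length and $\eps^{\kappa-3}$ to the mean accumulated backlog. For $2<\kappa<3$ they dominate the second quantity but not the first.
\end{remark}

\subsection{The network at the corner}
The stability criterion below agrees with \cite{FMM}. The tail estimate complements the bounds of \cite{AI} by an asymptotic equivalent.

\begin{theorem}[Stability at the Corner]\label{thm:corner}
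At $\eps=0$ the network is stable if and only if $\kappa>2$. In that case $\Pr(Q^0_1+Q^0_2>R)\sim cR^{2-\kappa}$ as $R\to\infty$, for some $c\in(0,\infty)$.
\end{theorem}
\begin{proof}
Suppose that $m_0$ is finite, which we know to be true for $\kappa>2$. Take $f,u$ as in Theorem \ref{thm:poisson}(ii), and apply Theorem \ref{thm:flux} with $\eps_n=0$ to the bounded functions $R^\kappa u(x/R)$. We obtain
\[
R^{\kappa-2}\sum_xm_0(x)f(x/R)\longrightarrow J\Lambda_0(f).
\]
The sum tends to $0$, while the limit is positive for $f\geq0$, $f\not\equiv0$. Hence $\kappa>2$.

Taking for $f$ a function of $x_1+x_2$, we see that the measures $\nu_R(B)=R^{\kappa-2}m_0\{x:x_1+x_2\in RB\}$ converge vaguely on $(0,\infty)$ to a non-zero measure $\nu$. Since $\nu_R(tB)=t^{2-\kappa}\nu_{tR}(B)$, the limit is a multiple of $t^{1-\kappa}dt$. Therefore $\Pr(R<Q_1^0+Q_2^0\leq2R)\sim c'R^{2-\kappa}$ with $c'>0$. Summing over $R,2R,4R,\dots$ completes the proof.
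\end{proof}

\section{The Symmetrical System: Mean-value Analysis}\label{sec:sym}
For identical users we have $\hat q_k=q_k=q$ and $\theta_k=\theta$, and $q=\cos(\xi-\theta)/\cos\theta$ increases with $\theta<\pi/2$. The values $\kappa=2$ and $\kappa=3$ correspond to $\theta=\xi$ and $\theta=3\xi/2$. Hence
\begin{equation}\label{thresholds}
\operatorname{sgn}(\kappa-2)=\operatorname{sgn}(qr-1),\qquad
\operatorname{sgn}(\kappa-3)=\operatorname{sgn}\big(q(2r-1)-1\big).
\end{equation}

In the rest of this section $\alpha_k=\alpha$, $s_k=s$ and $l_k^+=1$. The arrivals are independent Bernoulli variables with mean $\lambda=\mu-\eps$, where $\mu=\bar s^2\alpha\bar\alpha$ is the capacity per user. Write $\mathbf L=\mathbf L_1=\mathbf L_2$ and, in this section only,
\[
a=\bar s\alpha,\qquad b=a-2\mu,\qquad w=a+2s,\qquad u=2\mu-3\mu^2,\qquad v=2\mu-\mu^2+4s\bar s.
\]
Then $(q-1)/(q+1)=b/w$, so (A1) reads $b>0$, that is, $\bar s\bar\alpha<1/2$.

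Let $N=Q_1+Q_2$ and $Y=Q_1-Q_2$. Before arrivals, $(N,Y)$ moves as follows.
\begin{itemize}
\item If both users are busy, it moves by $(-1,\pm1)$ with probability $\mu$ each, and by $(0,\pm2)$ with probability $s\bar s$ each.
\item If only $U_1$ is busy, so that $Y=N$, it moves by $(-1,-1)$ with probability $a$, and by $(0,-2)$ with probability $s$. The case of $U_2$ is the mirror image.
\end{itemize}
At $\eps=0$ the interior increments of $N$ and $Y$, arrivals included, have variances $2u$ and $2v$. Thus $r=(v-u)/(v+u)$ and $\tan(\xi/2)=\sqrt{u/v}$. Since $(q-1)/(q+1)=\tan(\xi/2)\tan(\theta-\xi/2)$,
\begin{equation}\label{kappasym}
\kappa=1+\frac{\arctan\big(\frac bw\sqrt{v/u}\big)}{\arctan\sqrt{u/v}}.
\end{equation}
By \eqref{thresholds}, $\kappa-2$ has the sign of $bv-wu$, and $\kappa-3$ has the sign of $bv-(b+2w)u$.

We next use the balance equations $\pi_\eps((P_\eps-I)g)=0$ for homogeneous polynomials $g$ of degree $n\in\{1,2,3\}$. They hold for small $\eps>0$ because the moments are finite. They also hold for $\eps=0$ if $\kappa>\max(2,n)$. Indeed, let $\chi$ be smooth, have bounded support and equal $1$ near the origin, and put $G_R(x)=\chi(x/R)g(x)$. Lemma \ref{lem:taylor} gives $|(P_0-I)G_R|\leq C\omega|x|^{n-2}$ for $x\neq0$, uniformly in $R\geq1$. By \eqref{apriori} we may let $R\to\infty$ in $\pi_0((P_0-I)G_R)=0$.

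Let $p_j$ be the probability that exactly $j$ users are busy, and let $M_j$ be the expectation of $N^j$ on the event that exactly one is busy. The choices $g=N,N^2,Y^2$ give
\begin{equation}\label{bal}
\begin{aligned}
ap_1+2\mu p_2&=2\lambda,\\
4\eps\mathbf L+bM_1&=2\lambda-3\lambda^2,\\
wM_1&=2\lambda-\lambda^2+2sp_1+4s\bar sp_2,
\end{aligned}
\end{equation}
where the term $4\eps\mathbf L$ is absent for $\eps=0$. The first equation says that $bp_1=2\mu p_0-2\eps$. Eliminating $p_1,p_2,M_1$ and using $\bar sa-\mu=a^2$, we find
\begin{equation}\label{exact}
4w\eps\mathbf L=w(2\lambda-3\lambda^2)-b(2\lambda-\lambda^2+4s\bar s)+4s\big(a^2p_0-(1-2s)\eps\big).
\end{equation}
For $\eps=0$ and $\kappa>3$ we have $bM_1=u$. The choices $g=N^3,NY^2$, simplified by \eqref{bal}, then give
\begin{equation}\label{cubic}
\begin{aligned}
bM_2&=4u\mathbf L+(1-4\mu)u+2\mu^2(1-2\mu),\\
(b+2w)M_2&=4v\mathbf L+(b+2w-8s\bar s)M_1-2\mu^2(5-4\mu).
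\end{aligned}
\end{equation}
These relations lead to the following formulas.

\begin{theorem}\label{thm:sym}
Consider the symmetrical system with independent Bernoulli arrivals, $l^+=1$ and $\bar s\bar\alpha<1/2$, and let $\kappa$ be given by \eqref{kappasym}.
\begin{enumerate}
\item If $\kappa<2$, then, with $c_0$ as in Theorem \ref{thm:main},
\[
\mathbf L(\eps)=\frac{wu-bv}{4w\,\eps}+\Big(\frac{sa^2c_0}{w}+o(1)\Big)\eps^{1-\kappa}.
\]
\item If $\kappa>2$, then $\displaystyle\lim_{\eps\downarrow0}\pi_\eps(0)=\pi_0(0)=\frac{bv-wu}{4sa^2}$.
\item If $\kappa>3$, then
\[
\lim_{\eps\downarrow0}\mathbf L(\eps)=\mathbf L(0)=\frac{2s\bar su+\mu^2\big(b-(3-4\mu)w\big)}{bv-(b+2w)u}.
\]
\item For each fixed $s\in(0,1/2)$, the index takes every value in $(1,\infty)$ as $\alpha$ varies.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1 and 2 follow from \eqref{exact} and Theorem \ref{thm:main}. Note that $\kappa>2$ forces $s>0$, by Theorem \ref{thm:index}. Part 3 follows by eliminating $M_2$ from \eqref{cubic}. For part 4, the expression \eqref{kappasym} is continuous in $\alpha\in(1-1/(2\bar s),1)$. At the left endpoint $b\to0$, so $\kappa\to1$. At the right endpoint $u\to0$ while $v$ and $b/w$ have positive limits, so $\kappa\to\infty$.
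\end{proof}

\begin{remark}
For $s=0$, \eqref{exact} is the formula of \cite{SS}. For $s>0$ it contains $p_0$, and it disagrees with \cite[Theorem 6.1]{DP}, which gives a rational function of $\lambda$ when $l^+=1$. That theorem relies on the relation \cite[(6.2)]{DP}, which cannot hold in general: as $\lambda\to0$, its right side vanishes and its left side does not. For $\alpha=0.9$ and $s=0.2$ the resulting expression is negative near capacity. None of our proofs uses it.
\end{remark}

\section{Numerical Results}\label{sec:num}
Table \ref{tab} evaluates the formulas of Section \ref{sec:sym} for $\alpha=0.9$. A triggering probability of $0.02$ already changes the order of the delay, and the network is then empty more than half of the time at full load. For $s=0.2$ the mean delay at capacity is $\mathbf L(0)/\mu\approx2.84$ slots.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
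$s$ & capacity $\mu$ & $\kappa$ & $\mathbf L(\eps)$ as $\eps\downarrow0$ & $\lim\pi_\eps(0)$\\
\hline
$0$    & $0.0900$ & $1.92$ & $0.0045/\eps$     & $0$\\
$0.02$ & $0.0864$ & $2.16$ & $c\,\eps^{-0.84}$ & $0.549$\\
$0.05$ & $0.0812$ & $2.48$ & $c\,\eps^{-0.52}$ & $0.706$\\
$0.1$  & $0.0729$ & $2.94$ & $c\,\eps^{-0.06}$ & $0.767$\\
$0.2$  & $0.0576$ & $3.70$ & $0.163$           & $0.812$\\
$0.5$  & $0.0225$ & $5.67$ & $0.071$           & $0.889$\\
\hline
\end{tabular}
\caption{The symmetrical system with Bernoulli arrivals, $l^+=1$ and $\alpha=0.9$ (rounded values).}\label{tab}
\end{table}

Each row refers to the capacity of its own network, which decreases with $s$. The table therefore does not show that triggering reduces the delay at a given load. It shows that, with triggering, a small delay and a mostly empty network are no evidence of spare capacity.

\section{Conclusions and Future Directions}\label{sec:con}
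Under (A1)--(A3), we determined the heavy-traffic behaviour of the two-user Random Access G-network at the corner of a non-convex stability region. The $1/\eps$ law holds exactly when $\kappa<2$, which includes every such network without triggering signals. With triggering, the delay can diverge with any exponent in $(0,1)$, or remain bounded.

For $2\leq\kappa\leq3$ we proved that the prefactor of the delay exists and expressed it through $J$ and $\Lambda$, but we did not obtain a closed form. The boundary value method may provide one. Networks with more users, and arrivals with only a few finite moments, are further natural directions.

\appendix
\section{Solution of the Poisson equation}\label{app}
We prove Theorem \ref{thm:poisson}. In case (ii), $\cL$ stands for $\frac12\Delta$. Besides the maximum principle and Hopf's lemma \cite[Chapter 3]{GT}, we use two facts.

\begin{enumerate}
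\item[(E1)] \cite[Theorem 6.31]{GT}. Let $\Omega$ be a smooth bounded domain, $\zeta$ a smooth field on $\partial\Omega$ pointing strictly inward, $b>0$ a smooth function on $\partial\Omega$, and $f\in C^1(\bar\Omega)$. Then the problem $\cL u=-f$ in $\Omega$, $\partial_\zeta u=bu$ on $\partial\Omega$, has a solution in $C^{2,1/2}(\bar\Omega)$.
\item[(E2)] Local Schauder estimates (\cite[Sections 6.1 and 6.7]{GT}, applied also to tangential difference quotients). Consider a disc with centre in $W$ and radius $t\leq1$ that avoids the origin and meets at most one face. Suppose that $\cL u=-f$ on its intersection with $W$, and that $\partial_{R_i}u=bu$ on the face for a constant $b\in[0,1]$. Then the $C^{3,1/2}$ norm of $u$ on the concentric disc of radius $t/2$, with lengths measured in units of $t$, is at most $C(\sup|u|+\sum_{j\leq2}t^{2+j}\sup|D^jf|)$. If $\cL=\frac12\Delta$ and $b=0$, this holds for all $t$ by scaling.
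\end{enumerate}

\paragraph{Barriers.}
Fix $\gamma\in(0,1)$, with $\kappa+\gamma-2\leq p$ in case (i), and put $w_1=h-V_{\kappa+\gamma}$ and $w_2=h+V_{\kappa+\gamma}$. The terms $\partial_dw_j$ are $O(|y|^{\kappa-1})$ near the origin. So by \eqref{Vp}, on a small sector $S=\{y\in W:|y|\leq t_0\}$ both functions are positive and
\begin{equation}\label{w12}
\cL w_1\leq-c|y|^{\kappa+\gamma-2},\quad \partial_{R_i}w_1<0,\qquad
\cL w_2\geq c|y|^{\kappa+\gamma-2},\quad \partial_{R_i}w_2>0.
\end{equation}
In case (i), extend $w_1$ by Lemma \ref{lem:glue} with $K$ large. In case (ii), take the function $1-e^{-h}$, whose Laplacian is negative on $W$. In both cases a large multiple $v>0$ of this function satisfies
\[
\cL v\leq-|f|,\qquad \partial_{R_i}v\leq0.
\]
Moreover, $v\leq C|y|^\kappa(1+|y|)^K$ in case (i), and $v\leq C\min(|y|^\kappa,1)$ in case (ii).

\paragraph{Existence.}
Let $\Omega_n$ be a smooth bounded domain whose closure lies in $W$ and contains $\{y\in W:1/(2n)\leq|y|\leq2n\}$. Choose $\zeta=R_i$ on the part of $F_i$ in this set. Choose $b>0$ equal to $1/n$ on $F_i\cap\{1/n\leq|y|\leq n\}$, and large enough elsewhere that $bv\geq\partial_\zeta v$ on all of $\partial\Omega_n$. Let $u_n$ be given by (E1).

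By the maximum principle, $|u_n|\leq v$, and $u_n\geq0$ if $f\geq0$. By (E2), a subsequence converges in $C^3$ on compact subsets of $W$. The limit satisfies $\cL u=-f$, $\partial_{R_i}u=0$ and $|u|\leq v$. The required bounds on its derivatives at $y$ follow from (E2), with $t=c\min(|y|,1)$ in case (i) and $t=c|y|$ in case (ii).

\paragraph{The limit at the origin.}
We use the following comparison. Suppose that on $\{y\in W:|y|\leq t\}$ a function $z$ satisfies $\cL z>0$ and $\partial_{R_i}z>0$, tends to $0$ at the origin, and is non-positive on the arc $|y|=t$. Then $z\leq0$, since a positive maximum can be attained neither in the interior nor on a face.

For a large constant $B$, the function $\tilde u=u+Bw_2$ is positive on $S$, with $\cL\tilde u>0$ and $\partial_{R_i}\tilde u>0$. Let $M(t)=\max_{|y|=t}\tilde u/w_1$. The comparison gives $\tilde u\leq M(t)w_1$ for $|y|\leq t$. Hence $M(t)$ decreases to a limit $M$ as $t\downarrow0$.

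As $t\downarrow0$, the functions $t^{-\kappa}\tilde u(ty)$ are bounded in $C^3$ on compact subsets of $W$. Any limit point $z$ satisfies $\Delta z=0$, $\partial_{R_i}z=0$ and $z\leq Mh$, with equality at some point of the arc $|y|=1$. If this point is interior, the strong maximum principle gives $z=Mh$. If it lies on a face, Hopf's lemma gives the same conclusion. Therefore $\tilde u/h\to M$, and $u/h\to M-B$, as $y\to0$.

\paragraph{Positivity.}
If $f\geq0$ and $f\not\equiv0$, then $u\geq0$, $u\not\equiv0$ and $\cL u\leq0$. The strong maximum principle and Hopf's lemma give $u>0$ on $W$. Choose $c>0$ with $u\geq cw_2$ on the arc $|y|=t_0$. By \eqref{w12}, the comparison applies to $cw_2-u$, so $u\geq cw_2$ on $S$. The limit of $u/h$ is thus at least $c$. \qed

\end{document}
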